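# *How Long Is the Magic Word?* The $k$–$\epsilon$ Scaling Laws of Self-Attention

Claude

*Autonomous unpublished manuscript*

## Abstract

Bhargava et al. measure the controllability of a language model by the fraction $\epsilon(k)$ of targets that no prompt of at most $k$ tokens can reach. For short prompts they find $\log\epsilon(k)$ roughly linear in $k$. They also bound the reachable set of a single self-attention head. We ask what the $k$–$\epsilon$ curve of that head is, for Gaussian targets and generic weights. We find four laws, none of them log-linear.

With norm-bounded control tokens, $\epsilon(k)$ approaches its limit at rate $\Theta(1/k)$. Without a norm bound, the law depends on the corank of the value matrix. Suppose there are $m$ imposed tokens. At corank zero, with $m$ at most the key dimension, exactly a $1/m!$ fraction of targets is reachable, and $\epsilon(k)=1-1/m!+(K+o(1))/\log^2k$. At corank one every target is reachable, and the shortest prompt has a log-normal tail. At corank two or more, $m$ tokens always suffice. The constants at coranks zero and one are explicit. The laws follow from matching bounds on the shortest prompt for each individual target.

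## 1 Introduction

A prompt is a control input, and its cost is its length. Bhargava, Witkowski, Looi and Thomson [1] formalized this view and studied it in two ways:

1. **Analysis.** For one self-attention head, they gave a sufficient condition for a target to be unreachable with $k$ control tokens, in terms of the largest singular values of the weights.
2. **Measurement.** For several language models, they estimated the fraction $\epsilon(k)$ of targets that remain unreachable. They observed a log-linear trend for $k\le10$ and asked whether it reflects a general scaling law.

Their condition excludes no target once $k$ is large, so it does not predict a curve. We compute the quantity they measured for the system they analyzed. What fraction of its possible outputs can a self-attention head be prompted to produce, and how quickly do longer prompts approach that fraction?

### 1.1 Contribution

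Section 3 defines the curve $\epsilon(k)$ of a head with $m$ imposed tokens. The Self-Attention Scaling Theorem in Section 4 gives the following classification. The corank is the number of input directions that the value matrix discards.

| Control tokens | Corank | Limit $\epsilon_\infty$ | Excess $\epsilon(k)-\epsilon_\infty$ |
|---|---|---|---|
| norm-bounded | any | in $(0,1)$ | $\Theta(1/k)$ |
| unrestricted | $0$, with $m\le d_{\rm key}$ | $1-1/m!$ | $(K+o(1))/\log^2k$ |
| unrestricted | $1$ | $0$ | $\exp\big(-(1+o(1))\log^2k/(2\sigma^2\kappa^2)\big)$ |
| unrestricted | $\ge2$ | $0$ | $0$ for $k\ge m$ |

Behind the table is an estimate of the shortest prompt that reaches a given target exactly (Theorem 4.3). Such prompts can be very long. Section 5 gives a two-dimensional head and a target with entries in $[0,1]$ that is reachable, but only with more than fifty million tokens, whatever their norms.

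## 2 Related Work

**Control Theory for LLMs:** Soatto et al. [2] study controllability at the level of meanings. The reachable set of self-attention and $k$–$\epsilon$ controllability come from [1] and are surveyed in [3]. We know of no earlier determination of the $k$–$\epsilon$ curve of a head.

**Limits of Prompt Tuning:** Wang et al. [4] construct datasets that a one-layer transformer cannot memorize with any prompt, and others that require linearly many prompt tokens. Petrov et al. [5] show that a prefix adds a bias whose rank is at most its length. Our lower bound at corank two is a dimension count of this kind.

The closest quantitative results are those of Meyer et al. [6, 7]. They use packing numbers to bound the proportion of accessible outputs from above, even for prompts of unlimited length. Yu et al. [8] give counting bounds for hard prompts. These bounds cover deep models, which ours do not. They are one-sided, however, and rely on bounded norms, finite resolution or a finite vocabulary. For one head we obtain matching upper and lower bounds, with or without a norm constraint.

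**Universality of Prompting:** Suitably designed or random attention layers can approximate broad classes of functions through prompting [9, 10]. Like those constructions, ours drown out the imposed tokens by raising scores or repeating tokens. Zhu and Zhu [11] use a vector in the kernel of the value matrix to match one attention output exactly. We show how the dimension of this kernel governs the simultaneous control of many outputs.

**Tools from Convexity and Information Theory:** Before the value map is applied, attention is the gradient of a log-sum-exp function [12]. Gradients of convex functions are cyclically monotone [13]. Our necessary condition at corank zero combines these two known facts. The converse and its cost in tokens are what we add. For the cost we use an inequality of Reeb and Wolf [14], and we build prompts from its extremal distributions. The rounding step for bounded tokens is in the spirit of the Shapley–Folkman lemma [15].

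## 3 $k$–$\epsilon$ Controllability for Self-Attention

We use the head of [1, Definition 4.1], which has no mask and no positional encoding. Its weights are $W_q,W_{\rm key}\in\mathbb R^{d\times d_{\rm key}}$ and $W_v\in\mathbb R^{d\times d_{out}}$. The imposed state $X_0$ consists of tokens $x_1,\dots,x_m\in\mathbb R^d$. Put
$$q_i=W_{\rm key}W_q^\top x_i/\sqrt{d_{\rm key}},\qquad V=W_v^\top,\qquad M_x=\max_i\|x_i\|.$$
We assume that $V$ has rank $d_{out}$, since otherwise all outputs lie in a proper subspace. The **corank** is $s=\dim\ker V=d-d_{out}$.

**Definition 3.1 (Prompted Output).** A prompt of length $k\ge0$ is a list $u_1,\dots,u_k\in\mathbb R^d$ with $\|u_l\|\le M_u$, where $M_u\in(M_x,\infty]$ is fixed. Let $t_1,\dots,t_{k+m}$ be the prompt followed by the imposed tokens, and set
$$\Lambda_i=\log\sum_le^{\langle q_i,t_l\rangle},\qquad \pi_i(l)=e^{\langle q_i,t_l\rangle-\Lambda_i},\qquad z_i=\sum_l\pi_i(l)\,t_l .$$
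The output is the $m\times d_{out}$ matrix with rows $Vz_i$.

**Definition 3.2 (Shortest Prompt).** For a target $Y$ with rows $y_1,\dots,y_m$, let $k^*(Y)$ be the least length of a prompt with output $Y$. If there is none, $k^*(Y)=\infty$. The reachable set $\mathcal R^k_y(X_0)$ of [1] is $\{Y:k^*(Y)\le k\}$.

**Definition 3.3 ($k$–$\epsilon$ Curve).** Let $Y$ have independent $N(0,\sigma^2)$ entries, and set
$$\epsilon(k)=\Pr[k^*(Y)>k],\qquad \epsilon_\infty=\Pr[k^*(Y)=\infty].$$

Thus $\epsilon(k)$ is the least $\epsilon$ for which the head is $k$–$\epsilon$ controllable [1, Definition 3.5] with respect to these targets.

**Notation:** Logarithms are natural. Matrices carry the Frobenius inner product and norm. The constant $A$ and all implied constants depend only on the weights, $X_0$, $M_u$ and $\sigma$.

## 4 The Self-Attention Scaling Theorem

### 4.1 Preliminaries

Split each query as $q_i=V^\top p_i+w_i$ with $w_i\in\ker V$. A token $u$ is determined by its value $v=Vu$ and its *hidden part* $\xi$, the orthogonal projection of $u$ onto $\ker V$. These can be chosen independently. We write $u=(v,\xi)$, so that
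$$\langle q_i,u\rangle=\langle p_i,v\rangle+\langle w_i,\xi\rangle .$$
When $s=1$ we identify $\ker V$ with $\mathbb R$.

**Definition 4.1 (The Four Regimes).**

- **(a)** $M_u<\infty$ and the $q_i$ are distinct and nonzero. Moreover, a function $u\mapsto\sum_ie^{\langle q_i,u\rangle}(a_i+\langle b_i,u\rangle)$ vanishes together with its gradient at every $x_j$ only if all $a_i$ and $b_i$ are zero.
- **(b)** $M_u=\infty$, $s=0$, $m\ge2$, and the $p_i$ are linearly independent.
- **(c)** $M_u=\infty$, $s=1$, and the $w_i$ are distinct and nonzero. Moreover, $p_i/w_i\ne p_j/w_j$ for some pair with $w_iw_j>0$.
- **(d)** $M_u=\infty$, $s\ge2$, and the $w_i$ are nonzero with distinct directions $w_i/\|w_i\|$.

For $2\le d_{\rm key}\le d$, the nondegeneracy conditions hold for almost all weights and imposed states, provided $m\le d_{\rm key}$ in (b) and $m\ge3$ in (c). This is Lemma A.5.

Each of the first three regimes has its own measure of how difficult a target is.

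**Depth, in regime (a).** Let $\psi_Y(u)$ be the matrix with rows $e^{\langle q_i,u\rangle}(Vu-y_i)$, and define
$$\rho(Y)=\min_{\|\lambda\|=1}\ \max_{\|u\|\le M_u}\langle\lambda,\psi_Y(u)\rangle .$$

**Cycle sums, in regime (b).** Let $c_{ij}=\langle p_j,y_j-y_i\rangle$. A *cycle* $C$ is a directed cycle through at least two distinct indices, viewed as a set of edges $(i,j)$. Define
$$\delta_C=\sum_{(i,j)\in C}c_{ij},\qquad S_C=\sum_{(i,j)\in C}c_{ij}^2,\qquad \delta(Y)=\min_C\delta_C .$$
When $\delta(Y)>0$, put
$$\Gamma(Y)=\max_C\sqrt{2S_C/\delta_C}.$$
For Gaussian $Y$, let $\varphi_C$ be the density of $\delta_C$, and set
$$K=2\sum_C\varphi_C(0)\,\mathbb E\big[S_C\,\mathbf 1\{\delta_{C'}>0\text{ for all }C'\ne C\}\ \big|\ \delta_C=0\big].\tag{1}$$

**Circulations, in regime (c).** Let $\nu_i=1/|w_i|$, and let $\bar P$ have rows $\bar p_i=\nu_ip_i$. Write $i\sim j$ if $w_iw_j>0$. Let $\mathcal F$ be the set of $m\times m$ matrices with zero row and column sums whose off-diagonal entries are nonnegative, sum to $1$, and vanish unless $i\sim j$. This set is nonempty, compact and convex. Each $F\in\mathcal F$ has $F\nu\neq0$, because $-2\nu^\top F\nu=\sum_{i,j}F_{ij}(\nu_i-\nu_j)^2>0$. Define
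$$\Phi(Y)=\max\Big\{0,\ \max_{F\in\mathcal F}\frac{2\langle F\bar P,Y\rangle}{\|F\nu\|_1}\Big\},\qquad \kappa=\max_{F\in\mathcal F}\frac{2\|F\bar P\|}{\|F\nu\|_1}.$$
The last condition in (c) gives $\kappa>0$.

### 4.2 The theorem and its motivation

A prompt sends different values to different rows by making the rows attend to different tokens. Two hidden coordinates are enough to give each row a private address. With one hidden coordinate, some rows can be told apart only by repeating tokens different numbers of times. With none, a token's value also fixes its scores, and some targets cannot be reached at all.

**Theorem 4.2 (Self-Attention Scaling Theorem, proved in Appendix B).** In the corresponding regimes of Definition 4.1, with asymptotics as $k\to\infty$:

**(a)** $0<\epsilon_\infty<1$ and $\epsilon(k)-\epsilon_\infty=\Theta(1/k)$.

**(b)** $0<K<\infty$ and
$$\epsilon(k)=1-\frac1{m!}+\frac{K+o(1)}{\log^2k}.$$

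**(c)** Every target is reachable, and
$$\epsilon(k)=\exp\Big(-(1+o(1))\frac{\log^2k}{2\sigma^2\kappa^2}\Big).$$

**(d)** $\epsilon(k)=0$ for all $k\ge m$. If $d_{out}\ge2m-1$, then also $\epsilon(k)=1$ for all $k<m$.

These laws follow from deterministic bounds for individual targets.

**Theorem 4.3 (Shortest Prompt Theorem, proved in Appendix B).** In the same regimes, there is a constant $A$ such that the following hold for every $Y$.

**(a)** $Y$ is reachable if and only if $\rho(Y)>0$. In that case
$$\frac1{A\rho(Y)}\le k^*(Y)+m\le\frac A{\rho(Y)}.$$

**(b)** If $\delta(Y)<0$, then $Y$ is unreachable. If $\delta(Y)>0$, then $Y$ is reachable and, with $R=1+\|Y\|$,
$$\Gamma(Y)-AR\ \le\ \log(k^*(Y)+m)\ \le\ \max\Big\{\Gamma(Y),\,4\log\frac1{\delta(Y)}\Big\}+AR .$$

**(c)** $\Phi(Y)\le\log(k^*(Y)+m)\le\Phi(Y)+A\log(2+\|Y\|)$.

**(d)** $k^*(Y)\le m$.

At corank zero with $m>d_{\rm key}$ we prove only lower bounds on the curve (Proposition B.1). Together with Theorem 4.2 and Lemma A.5, they still rule out a log-linear law.

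**Corollary 4.4.** Let $m\ge3$ and $2\le d_{\rm key}\le d$. For almost all weights and imposed states, and every $M_u\in(M_x,\infty]$, either $\epsilon(k)=0$ for all $k\ge m$, or $\epsilon(k)-\epsilon_\infty\ge\exp(-O(\log^2k))$.

*Remark 4.5.* The condition $\delta(Y)>0$ says that pairing $p_i$ with $y_i$ is the unique solution of an optimal assignment problem. So in regime (b), for almost every list of $m$ vectors, exactly one of its $m!$ orderings is reachable. The proof uses $s=0$ only through $w_i=0$. It therefore also covers narrow heads with tied keys and values, $W_v=W_{\rm key}$.

**Proof Summary:** In regimes (b) and (c), an identity links the target to the entropies and relative entropies of the attention distributions $\pi_i$. These distributions live on $k+m$ points, which gives the lower bounds. For the upper bounds we choose extremal distributions and find tokens that realize them approximately. Brouwer's theorem then removes the error without adding tokens. In regime (a), a prompt reaches $Y$ exactly when a sum of values of $\psi_Y$ vanishes, and cancelling the imposed terms takes about $1/\rho(Y)$ further terms.

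**Discussion of Theorem 4.3:** Suppose that in regime (b) the target approaches a boundary point at which one $\delta_C$ vanishes and $S_C>0$. Then $\Gamma$ dominates $\log(1/\delta)$, and the theorem determines the shortest prompt up to a constant factor:
$$k^*(Y)=\Theta\Big(\exp\sqrt{2S_C/\delta_C}\Big).$$
Prompts of length $k$ therefore miss a boundary layer of width about $1/\log^2k$. In regime (a) the corresponding width is $1/k$.

## 5 Examples

We take $m=d_{out}=2$, $\sigma=1$, $M_u=\infty$, $p_1=(1,0)$ and $p_2=(0,1)$, and add hidden coordinates one at a time.

**No hidden coordinate:** There is a single cycle, with $\delta=\langle p_1-p_2,y_1-y_2\rangle\sim N(0,4)$. Given $\delta=0$, the variable $c_{21}=-c_{12}$ is standard normal. Equation (1) gives
$$\epsilon(k)=\frac12+\frac{\sqrt{2/\pi}+o(1)}{\log^2k}.$$
The target $y_1=(1,1-t)$, $y_2=(0,0)$ has $\delta=t$. It is unreachable for $t<0$, and $k^*=\Theta(e^{2/\sqrt t})$ as $t\downarrow0$. At $t=0.01$, the explicit bound (7) below gives $\log(k^*+2)>17.75$, so $k^*>5\times10^7$.

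**One hidden coordinate:** Let $w_1=1$ and $w_2=2$. Every target is now reachable, with $\Phi(Y)=\max\{0,\langle(-2,1),y_1-y_2\rangle\}$ and $\kappa^2=10$. Hence $\log\epsilon(k)\sim-\frac1{20}\log^2k$.

**Two hidden coordinates:** Let $w_1=(1,0)$ and $w_2=(0,1)$. Two tokens reach every target.

## 6 Discussion

The bound in [1] depends on the largest singular values of the weights and on the token norms. Once the norm constraint is removed, the type of scaling law is decided by the kernel of the value map. Standard narrow heads fall in regime (a) or (d). A generic square value matrix, the shape for which the theorem of [1] is stated, gives regime (a) or (b). Subtracting the coordinate mean from the output of a square head makes its corank one.

Our results concern one head, continuous control tokens and exact targets. They do not contradict the measurements in [1], which concern full models and $k\le10$. They show that the observed log-linear trend is not an asymptotic law of the head itself. Our lower bounds on $k^*$ also hold when control tokens come from a vocabulary, since that only removes prompts.

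Several questions remain open:

- **Long Imposed States:** At corank zero with $m>d_{\rm key}$, what are the exact limit and rate?
- **Crossover:** For large finite $M_u$, at what prompt length does the unrestricted law give way to the $1/k$ law?
- **Masks and Depth:** Which of the four laws survive causal masks, rotary encodings or a second layer?

## References

[1] A. Bhargava, C. Witkowski, S.-Z. Looi, M. Thomson. What's the magic word? A control theory of LLM prompting. arXiv:2310.04444.

[2] S. Soatto, P. Tabuada, P. Chaudhari, T. Y. Liu. Taming AI bots: Controllability of neural states in large language models. arXiv:2305.18449.

[3] K. Nosrati, A. Tepljakov, J. Belikov, E. Petlenkov. When control meets large language models: From words to dynamics. arXiv:2602.03433.

[4] Y. Wang, J. Chauhan, W. Wang, C.-J. Hsieh. Universality and limitations of prompt tuning. NeurIPS 2023.

[5] A. Petrov, P. Torr, A. Bibi. When do prompting and prefix-tuning work? A theory of capabilities and limitations. ICLR 2024.

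[6] M. Meyer, M. Michelessa, C. Chaux, V. Y. F. Tan. Memory limitations of prompt tuning in transformers. arXiv:2509.00421.

[7] M. Meyer, M. Michelessa, C. Chaux, V. Y. F. Tan. How many different outputs can a transformer generate? ICML 2026. arXiv:2605.22223.

[8] L. Yu, S. Liu, G. Jin, X. Li, X.-S. Gao. On the capability and limitation of hard prompt. arXiv:2609.32302.

[9] A. Petrov, P. Torr, A. Bibi. Prompting a pretrained transformer can be a universal approximator. ICML 2024.

[10] A. Hsu, R. Lai. Training-free universal approximation by prompting random transformers. arXiv:2608.09558.

[11] X. Zhu, Z. Zhu. One token can be enough: Bridging prompting and activation steering with prefix steering. arXiv:2610.04967.

[12] H. Ramsauer et al. Hopfield networks is all you need. ICLR 2021.

[13] R. T. Rockafellar. Characterization of the subdifferentials of convex functions. *Pacific J. Math.* 17, 1966.

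[14] D. Reeb, M. M. Wolf. Tight bound on relative entropy by entropy difference. *IEEE Trans. Inf. Theory* 61, 2015. arXiv:1304.0036.

[15] R. M. Starr. Quasi-equilibria in markets with non-convex preferences. *Econometrica* 37, 1969.

## Appendix A: Background Lemmas

**Lemma A.1 (Entropy Identity).** For any prompt, let $H_i$ be the entropy of $\pi_i$, and let $D_{ij}=D(\pi_i\|\pi_j)\ge0$ be the relative entropy. Then
$$\Lambda_j-\langle q_j,z_i\rangle=H_i+D_{ij},\tag{2}$$
$$\langle q_j,z_j-z_i\rangle=H_i-H_j+D_{ij}.\tag{3}$$

*Proof.* Both sides of (2) equal $-\sum_l\pi_i(l)\log\pi_j(l)$. Subtracting the case $i=j$ gives (3). ∎

**Lemma A.2 (Consequence of Reeb–Wolf).** If $P,Q$ are distributions on $n\ge2$ points and $\Delta=H(P)-H(Q)$, then
$$\Delta^2\le\tfrac12(\log n+2)^2\,D(P\|Q).$$

*Proof.* Theorems 1 and 2 of [14] state that
$$D(P\|Q)\ge\frac{\Delta^2}{2Z}+\frac{\Delta^3}{6Z^2}\qquad\text{for every }Z\ge1+\tfrac14\log^2(n-1).$$
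Take $L=\log n$ and $Z=1+L^2/4$. Then $x=L/(3Z)\le1/3$. Since $|\Delta|\le L$, we get $D\ge(1-x)\Delta^2/(2Z)$. Using $1/(1-x)\le1+3x/2$,
$$\Delta^2\le(2Z+L)D=\tfrac12(L^2+2L+4)D\le\tfrac12(L+2)^2D.\qquad∎$$

The next two lemmas are standard.

**Lemma A.3 (Potentials).** If real weights $a_{ij}$ have nonnegative sum on every cycle, there are numbers $h_i$ with $h_i-h_j\le a_{ij}$ for all $i\ne j$.

*Proof.* Let $h_i$ be the least weight of a possibly empty walk starting at $i$. ∎

**Lemma A.4 (Exact Correction).** Suppose that for each $Y'$ with $\|Y'-Y\|\le r$ we have a prompt of a fixed length $k$, depending continuously on $Y'$. If its output $\widehat Y(Y')$ is always within distance $r$ of $Y'$, then $k^*(Y)\le k$.

*Proof.* The continuous map $Y'\mapsto Y+Y'-\widehat Y(Y')$ sends the closed ball into itself. By Brouwer's theorem it has a fixed point, and there $\widehat Y=Y$. ∎

**Lemma A.5 (Genericity).** Let $2\le d_{\rm key}\le d$ and fix $V$. The nondegeneracy conditions in Definition 4.1 hold for almost every $(W_q,W_{\rm key},X_0)$, provided $m\le d_{\rm key}$ in (b) and $m\ge3$ in (c).

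*Proof.* The queries are polynomial in $(W_q,W_{\rm key},X_0)$. Any $d_{\rm key}$ or fewer of them can be prescribed freely: make the corresponding $W_q^\top x_i$ basis vectors and choose the columns of $W_{\rm key}$. So a nonzero polynomial in at most $d_{\rm key}$ queries is nonzero almost everywhere. This gives (b), (d), and the first condition of (a). It also gives (c), since among three nonzero numbers two have the same sign.

The remaining condition of (a) says that a square linear system of size $m(d+1)$ is nonsingular. Its determinant is analytic in the parameters, so one example suffices. Take distinct $x_i$ on a line through the origin, with weights such that $q_i=x_i$. For coefficients $a_i,b_i$, define the functional $\mathcal Lg=\sum_i\big(a_ig(x_i)+\langle b_i,\nabla g(x_i)\rangle\big)$. The function in (a) is $f(u)=\mathcal L\,e^{\langle\cdot,u\rangle}$. If $f$ and $\nabla f$ vanish at every $x_j$, expanding the exponential over multi-indices $\beta$ gives
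$$0=\mathcal Lf=\sum_\beta\frac{(\mathcal Lx^\beta)^2}{\beta!}.$$
Thus $\mathcal L$ annihilates all polynomials. Polynomials take arbitrary values and gradients at distinct points, so all $a_i$ and $b_i$ vanish. ∎

## Appendix B: Proofs of the Scaling Laws

### B.1 Bounded control tokens

Let $\mathcal B$ be the closed ball of radius $M_u$ in $\mathbb R^d$, and let $\alpha=M_u\max_i\|q_i\|$. A prompt has output $Y$ if and only if
$$\sum_{l=1}^k\psi_Y(u_l)+\sum_{j=1}^m\psi_Y(x_j)=0.\tag{4}$$
The function $\rho$ is $e^\alpha$-Lipschitz. Choosing $\lambda=Y/\|Y\|$ gives $\rho(Y)\le O(1)-e^{-\alpha}\|Y\|$. Hence $\mathcal Y=\{\rho\ge0\}$ is compact.

**Lower bound in Theorem 4.3(a).** Suppose (4) holds. Let $\lambda$ attain the minimum defining $\rho=\rho(Y)$, and let $f=\langle\lambda,\psi_Y\rangle$, so that $\max_{\mathcal B}f=\rho$. Then $0\le k\rho+\sum_jf(x_j)\le(k+m)\rho$. It follows that $\rho\ge0$ and
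$$(k+m+1)\rho\ \ge\ \rho+\sum_j\big(\rho-f(x_j)\big).\tag{5}$$

The pairs $(Y,\lambda)$ with $Y\in\mathcal Y$ and $\lambda$ a minimizer form a compact set. On it, the right side of (5) is a continuous sum of nonnegative terms. If it vanished, every $x_j$ would be an interior maximum of $f$ with value $0$, because $M_x<M_u$. Definition 4.1(a) would then give $V^\top\lambda_i=0$ for every row $\lambda_i$, so $\lambda=0$, which is impossible. The right side of (5) is therefore bounded below by a positive constant. This proves that $\rho>0$ and gives the lower bound.

**Upper bound in Theorem 4.3(a).** Put $J=m(d+1)$ and $\Psi(u)=\big(e^{\langle q_i,u\rangle}(1,u)\big)_{i\le m}\in\mathbb R^J$. Since $0,q_1,\dots,q_m$ are distinct, no nontrivial linear combination of the coordinates of $\Psi$ is constant on $\mathcal B$. So the partial derivatives of $\Psi$ at interior points span $\mathbb R^J$.

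The map $(u_1,\dots,u_J)\mapsto\sum_l\Psi(u_l)$ is therefore a submersion at some interior point of $\mathcal B^J$. Its image contains a ball, say with center $o$ and radius $r$. By repeating each token $n$ times, sums of $nJ$ values of $\Psi$ cover the ball with center $no$ and radius $nr$.

Let $t>0$. Apply Carathéodory's theorem and round the coefficients down. Every point of $t\operatorname{conv}\Psi(\mathcal B)$ is then within $(J+1)\max_{\mathcal B}\|\Psi\|$ of a sum of at most $t$ values of $\Psi$. Fix $n$ so that $nr$ exceeds this error. Then every point of $no+t\operatorname{conv}\Psi(\mathcal B)$ is exactly a sum of at most $t+nJ$ values of $\Psi$.

Now $\psi_Y=T_Y\Psi$ for a linear map $T_Y$, bounded uniformly over $Y\in\mathcal Y$. If $\rho(Y)>0$, then $\operatorname{conv}\psi_Y(\mathcal B)$ contains the ball of radius $\rho(Y)$ about $0$, as its support function is at least $\rho(Y)$ on unit vectors. Hence for some $t=O(1/\rho(Y))$,
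$$-\sum_j\psi_Y(x_j)\in nT_Yo+t\operatorname{conv}\psi_Y(\mathcal B).$$
So (4) has a solution with at most $t+nJ$ tokens. Since $\rho$ is bounded above, $k^*+m=O(1/\rho)$. ∎

**Proof of Theorem 4.2(a).** The reachable set $\{\rho>0\}$ is open and bounded, and contains the unprompted output. Thus $0<\epsilon_\infty<1$. The Gaussian density is bounded above and below by positive constants on $\mathcal Y$. By Theorem 4.3(a), it remains to show that $E_t=\{0<\rho<t\}$ has volume $\Theta(t)$ as $t\downarrow0$.

For the lower bound, fix a direction and a ball on which $\rho\ge t_0>0$. Along each line in that direction through the ball, $\rho$ falls from at least $t_0$ to negative values. For $t<t_0$, the Lipschitz bound shows that the line meets $E_t$ in length at least $te^{-\alpha}$. Fubini's theorem gives volume $\Omega(t)$.

For the upper bound, take a finite $\frac12e^{-2\alpha}$-net of the unit sphere. Given $Y$, choose a minimizer $\lambda$ and a net point $\lambda'$ within that distance of it. For every $u\in\mathcal B$,
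$$\sum_ie^{\langle q_i,u\rangle}\langle\lambda_i,\lambda_i'\rangle\ge e^{-\alpha}-e^\alpha\|\lambda-\lambda'\|\ge\tfrac12e^{-\alpha}.$$
Testing with $\lambda$ therefore gives
$$\rho(Y+r\lambda')\le\rho(Y)-\tfrac12re^{-\alpha}\qquad\text{for all }r\ge0.\tag{6}$$
For a fixed $\lambda'$, consider the bounded Borel set of $Y\in E_t$ satisfying (6). It meets each line parallel to $\lambda'$ in a set of diameter at most $2e^\alpha t$, so it has volume $O(t)$. Finitely many such sets cover $E_t$. ∎

### B.2 Corank zero

**Lower bound in Theorem 4.3(b).** Suppose a prompt of length $k$ has output $Y$, and let $L=\log(k+m)$. By (3), $c_{ij}=H_i-H_j+D_{ij}$. The entropies cancel around a cycle, so $\delta_C=\sum_CD_{ij}\ge0$. Thus targets with $\delta<0$ are unreachable.

The triangle inequality and Lemma A.2 give
$$\sqrt{S_C}\le\Big(\sum_C(H_i-H_j)^2\Big)^{1/2}+\sum_CD_{ij}\le(L+2)\sqrt{\delta_C/2}+\delta_C .$$
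Whenever $\delta_C>0$, this rearranges to
$$\log(k+m)\ \ge\ \sqrt{2S_C/\delta_C}-\sqrt{2\delta_C}-2.\tag{7}$$
Since $\delta_C=O(R)$, the lower bound follows.

**Upper bound in Theorem 4.3(b).** Fix $Y$ with $\delta=\delta(Y)>0$, and let $M=\max_{i,j}|c_{ij}|=O(R)$. Let $N$ be an integer with
$$\ell:=\log N\ \ge\ \Gamma+2M+2.\tag{8}$$
We construct a prompt of length $N+m+1$, subject to one further condition on $\ell$ in Step 4.

*Step 1: choose the entropy differences.* Put
$$\eta=\frac2{\ell^2-4M^2-4M},\qquad \omega=\frac{\min\{1,\delta\}}{m\ell^2}.$$
By (8), $2/\eta\ge\Gamma^2+4M+4$. Hence $2M\eta\le1$, and every cycle satisfies
$$\delta_C-\eta S_C\ge\delta_C\big(1-\eta\Gamma^2/2\big)\ge2\eta\delta\ge4m\omega .$$
Apply Lemma A.3 to the weights $c_{ij}-\eta c_{ij}^2-4\omega$. We obtain numbers $h_i$ whose differences $\Delta_{ij}=h_i-h_j$ satisfy
$$t_{ij}:=c_{ij}-\Delta_{ij}\ge\eta c_{ij}^2+4\omega\qquad(i\ne j).$$
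In particular $-c_{ji}\le\Delta_{ij}\le c_{ij}$, so $|\Delta_{ij}|\le M$. It follows that $\Delta_{ij}^2\le c_{ij}^2+2Mt_{ij}$, and thus $\eta\Delta_{ij}^2+4\omega\le(1+2M\eta)t_{ij}$. Dividing by $1+2M\eta\le2$ gives
$$c_{ij}\ \ge\ \Delta_{ij}+\frac{2\Delta_{ij}^2}{\ell^2-4M^2}+2\omega\qquad(i\ne j).\tag{9}$$
Shift the $h_i$ so that $\max_ih_i=0$. Then all $h_i$ lie in $[-M,0]$.

*Step 2: choose the attention distributions.* Following the extremizers in [14], consider $(1-\beta,\beta/N,\dots,\beta/N)$. This distribution has entropy
$$\phi(\beta)=-\beta\log\beta-(1-\beta)\log(1-\beta)+\beta\ell,$$
and $\phi'\ge\ell$ on $(0,\frac12]$. So there are $\beta_i\in[\frac12-\frac M\ell,\frac12]$ with $\phi(\beta_i)=\phi(\frac12)+h_i$. They satisfy $|\beta_i-\beta_j|\le|\Delta_{ij}|/\ell$.

For the rest of the construction, $H_i$ and $D_{ij}$ refer to these distributions:
$$H_i=\phi(\beta_i)\ge\frac\ell2-M,\qquad D_{ij}=\beta_i\log\frac{\beta_i}{\beta_j}+(1-\beta_i)\log\frac{1-\beta_i}{1-\beta_j}.$$
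As a function of $\beta_i$, the quantity $D_{ij}$ and its derivative vanish at $\beta_j$. Its second derivative is at most $(\frac14-M^2/\ell^2)^{-1}$ on our interval. By Taylor's theorem, $D_{ij}\le2\Delta_{ij}^2/(\ell^2-4M^2)$.

Let $r=\omega/(1+2\max_j\|p_j\|)\le1$. By (9), every $Y'$ with $\|Y'-Y\|\le r$ satisfies
$$c_{ij}(Y')\ge H_i-H_j+D_{ij}+\omega\qquad(i\ne j).\tag{10}$$

*Step 3: choose the tokens.* We identify tokens with their values. By linear independence there are vectors $p_j^*$ with $\langle p_i,p_j^*\rangle=\mathbf 1\{i=j\}$. For $Y'$ as above, set $\Lambda_j'=H_j+\langle p_j,y_j'\rangle$ and
$$a=\sum_j\big(\Lambda_j'+\log(1-\beta_j)\big)p_j^*,\qquad b=\sum_j\Big(\Lambda_j'+\log\frac{\beta_j}N\Big)p_j^*,$$
$$n_i=y_i'-(1-\beta_i)a-\beta_ib .$$
Direct substitution gives $\langle p_j,(1-\beta_i)a+\beta_ib\rangle=\Lambda_j'-H_i-D_{ij}$. Therefore
$$\langle p_j,n_i\rangle=H_i-H_j+D_{ij}-c_{ij}(Y').$$
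This is $0$ for $j=i$, and at most $-\omega$ for $j\ne i$ by (10).

The prompt consists of one copy of $a$, $N$ copies of $b$, and the $m$ tokens
$$u_i=Tn_i+\sum_j(\Lambda_j'-\log T)\,p_j^*,$$
where $T$ is large. It depends continuously on $Y'$.

*Step 4: compute the output.* Divide all unnormalized attention weights in row $j$ by $e^{\Lambda_j'}$. The resulting weights are:

- $1-\beta_j$ on $a$, and $\beta_j$ in total on the copies of $b$;
- $1/T$ on $u_j$, and at most $e^{-\omega T}/T$ on each other $u_i$;
- $\gamma_{jl}=e^{\langle q_j,x_l\rangle-\Lambda_j'}\le e^{-\ell/2+O(R)}$ on the imposed token $x_l$.

As $T\to\infty$, the token $u_j$ contributes $n_j$ to the weighted sum and nothing to the total weight. The other $u_i$ contribute nothing to either. So, uniformly in $Y'$, row $j$ of the output tends to
$$\frac{y_j'+\sum_l\gamma_{jl}Vx_l}{1+\sum_l\gamma_{jl}}.$$
The limiting output is within $e^{-\ell/2+O(R)}$ of $Y'$. Since $\ell^2\le9e^{\ell/4}$, this error is less than $r$ once
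$$\ell\ge4\max\{0,\log(1/\delta)\}+A'R\tag{11}$$
for a suitable constant $A'$. For large $T$, Lemma A.4 then gives $k^*(Y)\le N+m+1$. Taking the least $N$ that satisfies (8) and (11) proves the upper bound. ∎

**Proof of Theorem 4.2(b).** The linear map $Y\mapsto c=(c_{ij})_{i\ne j}$ is onto, as the choice $y_i=-\sum_{j\ne i}c_{ij}p_j^*$ shows. So $c$ is a nondegenerate Gaussian vector, and $\Pr[\delta=0]=0$.

*The limit.* Decompose permutations into cycles. Then $\delta>0$ exactly when the identity is the unique permutation $\tau$ maximizing $\sum_j\langle p_j,y_{\tau(j)}\rangle$. The $p_j$ are distinct, so the maximizer is almost surely unique. It is uniformly distributed because the rows of $Y$ are exchangeable. Hence $\epsilon_\infty=1-1/m!$.

*The tail of $\Gamma$.* We claim that
$$\Pr[\delta>0,\ \Gamma>T]=(K+o(1))/T^2\qquad(T\to\infty).\tag{12}$$
With $\eta=2/T^2$, this event is the union of the events $E_C=\{\delta>0,\ \delta_C<\eta S_C\}$. For $C\ne C'$, the forms $\delta_C$ and $\delta_{C'}$ are linearly independent, so they have a bounded joint density. Consequently
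$$\Pr[E_C\cap E_{C'}]\le\Pr\big[\|c\|^2>\eta^{-1/4}\big]+O(\eta^{3/2})=o(\eta).$$
Also $\Pr[E_C,\ \delta_C>1]\le\Pr[\|c\|^2>1/\eta]=o(\eta)$.

Write $c=\bar c+\delta_Cg$, where $g$ is a fixed vector and $\bar c$ is independent of $\delta_C$. The law of $\bar c$ is that of $c$ given $\delta_C=0$. Substituting $\delta_C=\eta t$ and writing $c^t=\bar c+\eta tg$,
$$\frac{\Pr[E_C,\ \delta_C\le1]}\eta=\mathbb E\int_0^{1/\eta}\varphi_C(\eta t)\,\mathbf 1\big\{t<S_C(c^t),\ \delta_{C'}(c^t)>0\ \ \forall C'\ne C\big\}\,dt .$$
The integrand is at most $\varphi_C(0)\mathbf 1\{t<(\|\bar c\|+\|g\|)^2\}$. Moreover $\delta_{C'}(\bar c)\ne0$ almost surely for $C'\neq C$. By dominated convergence, the expression tends to the term of the sum in (1) indexed by $C$. Summing over $C$ proves (12).

Each term of (1) is finite. To see that it is positive, consider the points of the hyperplane $\delta_C=0$ with $|c_{ij}|<1$ on $C$ and $c_{ij}>m$ off $C$. They form a nonempty relatively open set. Every other cycle uses an edge off $C$, so it has positive sum there, and $S_C>0$ almost everywhere.

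*From $\Gamma$ to $k^*$.* Let $L=\log(k+m)$. The events $\{R>\sqrt L\}$ and $\{0<\delta<e^{-L/8}\}$ have probability $o(L^{-2})$. Outside them, for $\delta>0$ and large $L$, Theorem 4.3(b) gives
$$\Gamma>L+A\sqrt L\quad\Longrightarrow\quad k<k^*<\infty\quad\Longrightarrow\quad\Gamma>L-A\sqrt L .$$
By (12), $\epsilon(k)-\epsilon_\infty=(K+o(1))/L^2$. ∎

### B.3 Corank one

For $H\in\mathbb R^m$, put $G_{ij}=\nu_jH_i+\langle\bar p_j,y_i\rangle$. For $F\in\mathcal F$ we have $\langle F,G\rangle=\langle F\nu,H\rangle+\langle F\bar P,Y\rangle$. The entries of $F\nu$ sum to zero, so
$$\min_{H\in[0,L]^m}\langle F,G\rangle=\langle F\bar P,Y\rangle-\tfrac12L\|F\nu\|_1.\tag{13}$$

**Lower bound in Theorem 4.3(c).** Suppose a prompt of length $k$ has output $Y$. Its attention entropies $H_i$ lie in $[0,L]$, where $L=\log(k+m)$. Write $z_i=(y_i,\xi_i)$. For $i\sim j$, multiplying (2) by $\nu_j$ gives
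$$G_{ij}=\nu_j\Lambda_j-\operatorname{sign}(w_i)\,\xi_i-\nu_jD_{ij}.$$
Every $F\in\mathcal F$ has zero row and column sums, and $D_{ii}=0$. So $\langle F,G\rangle=-\sum_{i\ne j}F_{ij}\nu_jD_{ij}\le0$. By (13), $\Phi(Y)\le L$.

**Upper bound in Theorem 4.3(c).** With $L=\Phi(Y)$, the expression (13) is nonpositive for every $F\in\mathcal F$. By the minimax theorem, a single $H\in[0,\Phi(Y)]^m$ satisfies $\langle F,G\rangle\le0$ for all $F\in\mathcal F$.

Let $C$ be a cycle within one sign class. Taking $F$ with off-diagonal entries $1/|C|$ on $C$ gives $\sum_C(G_{jj}-G_{ij})\ge0$. Lemma A.3, applied in each class, yields numbers $\zeta_i$ with
$$G_{ij}+\zeta_i\le G_{jj}+\zeta_j\qquad(i\sim j).\tag{14}$$

Let $t,T>0$ and $\|Y'-Y\|\le1$. Form a prompt from $m$ blocks, where block $i$ consists of $\lceil e^{H_i+t\nu_i}\rceil$ copies of the token
$$\Big(y_i',\ \operatorname{sign}(w_i)\big(\zeta_i-\tfrac12t\nu_i^2+T\big)\Big).$$
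For $i\sim j$, the logarithm of the total weight of block $i$ in row $j$ is
$$|w_j|\Big(G_{ij}+\zeta_i-\tfrac12t(\nu_i-\nu_j)^2+\tfrac12t\nu_j^2+T\Big)+O(1).$$
By (14), block $i$ has at most $O\big(e^{-t|w_j|(\nu_i-\nu_j)^2/2}\big)$ times the weight of block $j$ in row $j$. The $\nu_i$ are distinct within a class, and the values $y_i'$ differ by $O(1+\|Y\|)$. So for some $t=O(\log(2+\|Y\|))$, these competing blocks move the output by at most $\frac12$, for every $T$.

As $T\to\infty$, the blocks of opposite sign and the imposed tokens receive a vanishing share of attention, uniformly in $Y'$. For large $T$ the output is thus within $1$ of $Y'$. Lemma A.4 gives $k^*(Y)\le m\lceil e^{\Phi(Y)+t\max_i\nu_i}\rceil$, as required. ∎

**Proof of Theorem 4.2(c).** Let $L=\log(k+m)$. For $F$ attaining $\kappa$, the variable $2\langle F\bar P,Y\rangle/\|F\nu\|_1$ has law $N(0,\sigma^2\kappa^2)$ and is at most $\Phi(Y)$. Also $\Phi(Y)\le\kappa\|Y\|$. Theorem 4.3(c) gives
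$$\Pr\big[N(0,\sigma^2\kappa^2)>L\big]\ \le\ \epsilon(k)\ \le\ \Pr\big[\kappa\|Y\|+A\log(2+\|Y\|)>L\big].$$
The dimension of $Y$ is fixed, so both sides are $\exp\big(-(1+o(1))L^2/(2\sigma^2\kappa^2)\big)$. ∎

### B.4 Corank at least two

**Proof of Theorems 4.3(d) and 4.2(d).** For $\|Y'-Y\|\le1$, use the $m$ tokens $u_i=(y_i',\,Tw_i/\|w_i\|)$. In row $j$, the coefficient of $T$ in the score of $u_i$ is $\langle w_j,w_i\rangle/\|w_i\|$. It is positive and strictly largest at $i=j$. So the output tends to $Y'$ uniformly as $T\to\infty$, and Lemma A.4 gives $k^*(Y)\le m$.

Now let $d_{out}\ge2m-1$, and let $y_i^0$ be the rows of the unprompted output. The empty prompt reaches only that output. Suppose a prompt with $1\le k<m$ tokens has output $Y$. Then $y_i=(1-\beta_i)y_i^0+\beta_ia_i$, where $\beta_i\in(0,1)$ and $a_i$ lies in the convex hull of the $k$ prompt values.

Since $k<m$, some $a_i$ is an affine combination of the other $a_j$. Each $a_j$ is an affine combination of $y_j$ and $y_j^0$. So $y_i$ lies in the affine hull of $\{y_j\}_{j\ne i}\cup\{y_j^0\}_{j\le m}$, which has dimension at most $2m-2<d_{out}$. For independent Gaussian rows, this has probability zero. ∎

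### B.5 Long imposed states at corank zero

**Proposition B.1.** Let $s=0$, $M_u=\infty$ and $m\ge2$, and suppose only that the $p_i$ are distinct. Then $\epsilon_\infty\ge1-1/m!$ and $\epsilon(k)-\epsilon_\infty\ge\exp(-O(\log^2k))$.

*Proof.* By (3), reachable targets satisfy $\delta\ge0$. The assignment argument in Section B.2 needs only distinct $p_i$, and it shows that this event has probability $1/m!$.

For the second claim, relabel so that $p_1\ne0$, and let $Y^t$ have rows $t(p_i-2p_1)$. Given $\|Y'-Y^t\|\le2$, use $\lceil e^{T-t\|p_i\|^2/2}\rceil$ copies of the token with value $y_i'$, for each $i$. For large $T$, the log-weight of block $i$ in row $j$ is
$$T-\tfrac12t\|p_i-p_j\|^2+O(1),$$
plus a term depending only on $j$ and $t$. Taking $t$ large and then $T$ large puts the output within $1$ of $Y'$. By Lemma A.4, the whole unit ball about $Y^t$ is reachable for all large $t$.

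For $Y$ in this ball, apply (2) with $i=j=1$ to a shortest prompt:
$$\log(k^*(Y)+m)\ge H_1=\Lambda_1-\langle p_1,y_1\rangle\ge\langle q_1,x_1\rangle+t\|p_1\|^2-\|p_1\|.$$
Hence for some $t=O(\log k)$, every target in the ball has $k<k^*<\infty$. The ball has Gaussian measure at least $\exp(-O(t^2))$. ∎
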